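\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exit times and reverse H\"older inequalities]{Exit times and sharp reverse H\"older inequalities\\ for Neumann eigenfunctions of convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Neumann eigenfunctions of bounded convex domains $\Omega\subset\R^n$, $n\geq 2$. Let $f$ be the absolute value of a $k$-th nontrivial eigenfunction on one of its nodal domains, extended by zero. Our main result is that, for $0<p<q\leq\infty$ and $q\geq1$, the ratio of the averaged norms $\|f\|_q/\|f\|_p$ is largest when $\Omega$ is a narrow sector. In the plane, for example,
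$$ \Big(\int_\Omega f\,dx\Big)^2\geq\frac{4|\Omega|}{j_{1,k}^2}\int_\Omega f^2\,dx. $$
The result follows from a sharp bound on an exponential moment of the time that reflected Brownian motion needs to leave a small set. The corresponding isoperimetric inequality is false, and we use a free boundary problem in place of symmetrization. For $k=p=1$ the best constant stays bounded as $n\to\infty$ exactly when $q<2$. Consequently, on smooth convex domains the first nontrivial eigenfunction $u$ and the diffusion distance to its nodal set are comparable in size after normalization, with constants independent of the dimension, outside a set carrying a small share of $\int|u|$.
\end{abstract}
\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
Spectral clustering divides a space according to the sign of its first nontrivial eigenfunction $u$, and one would like to read $|u(x)|$ as the depth of $x$ inside its cluster. Cheng, Rachh \& Steinerberger \cite{crs} measure this depth by the diffusion distance $d_\N(x)$, the median time in which a random walk or reflected Brownian motion started at $x$ reaches the nodal set $\N$. They prove that $\lambda d_\N\geq\log2$ at the extrema of $u$, where $\lambda$ is the eigenvalue, and discuss convex domains with constants depending on the dimension. They also ask how well a diffusion distance approximates the first eigenfunction.

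Their argument gives information only where $|u|$ exceeds half of its maximum on the nodal domain. Such points may be very rare, especially in high dimension. This leads to a basic question: \emph{how concentrated can a Neumann eigenfunction of a convex domain be?} For Dirichlet conditions the answer is given by the sharp reverse H\"older inequalities of Payne \& Rayner \cite{pr}, Kohler-Jobin \cite{kj} and Chiti \cite{chiti}, in which balls are extremal.

We prove a sharp inequality for Neumann conditions, valid on each nodal domain of each nonconstant eigenfunction (Theorem~\ref{thm:main}). The constant depends only on the dimension, the exponents and the index of the eigenvalue. It comes from a sharp estimate for exit times (Theorem~\ref{thm:exit}). In \S3 we let the dimension tend to infinity. For the first eigenfunction this gives an optimal dimension-free $L^1$--$L^q$ bound for $q<2$ (Theorem~\ref{thm:free}) and a dimension-free comparison with $d_\N$ (Theorem~\ref{thm:diff}).

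\subsection{Setup.}
Let $\Omega\subset\R^n$, $n\geq2$, be bounded, open and convex, and let $\mu$ be the uniform probability measure on $\Omega$. Unless we write $dx$, integrals and norms on $\Omega$ refer to $\mu$. The Neumann eigenvalues of $-\Delta$, counted with multiplicity, are $0=\lambda_0<\lambda_1\leq\lambda_2\leq\dots$

We write $j_{\nu,i}$ for the $i$-th positive zero of the Bessel function $J_\nu$. For real $m\geq2$ let $\varphi_m$ be the multiple of $r^{1-m/2}J_{m/2-1}(r)$ with $\varphi_m(0)=1$. We recall that
\begin{equation}\label{eq:bessel}
\varphi_m''+\frac{m-1}{r}\varphi_m'+\varphi_m=0,\qquad \varphi_m'=-\frac rm\varphi_{m+2},\qquad \varphi_m(r)=\prod_{i\geq1}\Big(1-\frac{r^2}{j_{m/2-1,i}^2}\Big).
\end{equation}
Put $\varphi=\varphi_n$. Its first zero is $a=j_{n/2-1,1}$, and its critical points on $[0,\infty)$ are $b_0=0$ and $b_k=j_{n/2,k}>a$, $k\geq1$. The function $\phi(x)=\varphi(|x|)$ is the first Dirichlet eigenfunction of the ball of radius $a$. Its norms refer to the uniform probability measure on that ball. For $0<R<a$, the average of $\varphi(|x|)/\varphi(R)$ over the ball of radius $R$ is
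$$ M(R)=-\frac{n\varphi'(R)}{R\varphi(R)}=\frac{nJ_{n/2}(R)}{RJ_{n/2-1}(R)}. $$
By the product formula, $M$ is a smooth function of $R^2$ that increases strictly from $1$ to $\infty$. A \emph{sector} is the intersection of a convex circular cone with a ball centered at its vertex.

\subsection{Main result.}
Among convex domains, eigenfunctions concentrate most at the tip of a narrow sector.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^n$ be a bounded convex domain, let $k\geq1$, and let $u$ be a Neumann eigenfunction with eigenvalue $\lambda_k$. Let $f=|u|\mathbf 1_D$, where $D$ is a nodal domain of $u$ or a nonempty union of nodal domains. If $0<p<q\leq\infty$ and $q\geq1$, then
$$ \frac{\|f\|_q}{\|f\|_p}\leq\left(\frac{j_{n/2,k}}{j_{n/2-1,1}}\right)^{\frac np-\frac nq}\frac{\|\phi\|_q}{\|\phi\|_p}. $$
Equality holds if $\Omega$ is a sufficiently narrow sector and $D$ is the nodal domain at its vertex.
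\end{theorem}

\textit{Remarks.}
\begin{enumerate}
\item For $n=2$ we have $\|\phi\|_2/\|\phi\|_1=a/2$, which gives the inequality in the abstract. It is a free membrane counterpart of the Payne--Rayner inequality $(\int u\,dx)^2\geq4\pi\lambda^{-1}\int u^2\,dx$ for the ground state of a fixed membrane.
\item The proof compares whole distributions. For every continuous convex $\Phi$ on $[0,\infty)$, the integral $\int\Phi(f/\|f\|_1)$ is largest for the sector.
\item There is no such bound for general domains. On a dumbbell with a very thin neck and very unequal ends, one nodal part of the first eigenfunction lives on the small end.
\end{enumerate}

\subsection{Exit times.}
Consider reflected Brownian motion in $\overline\Omega$ with generator $\Delta$, and let $\tau_E$ be the time at which it first leaves $E$. The optional stopping argument of \cite{crs} suggests the connection with Theorem~\ref{thm:main}: on $E=\{f>t\}$ the function $f/t$ solves the same boundary value problem as $\mathbb E_x\,e^{\lambda_k\tau_E}$. We bound the average of this moment for arbitrary small open sets, using only their volume.

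\begin{theorem}\label{thm:exit}
Let $\Omega\subset\R^n$ be a bounded convex domain and $k\geq1$. If $E\subset\overline\Omega$ is relatively open and $\mu(E)=(R/b_k)^n$ with $0<R<a$, then
$$ \frac1{|E|}\int_E\mathbb E_x\,e^{\lambda_k\tau_E}\,dx\leq\frac{nJ_{n/2}(R)}{RJ_{n/2-1}(R)}. $$
Equality holds if $\Omega$ is a sufficiently narrow sector and $E$ is cut out by a ball around the vertex.
\end{theorem}

Comparisons of this kind are usually deduced from an isoperimetric inequality by symmetrization. Here the required inequality fails, already for a cube of high dimension (\S4.2).

\subsection{Related results.}
The closest earlier work that we know is due to Brandolini, Chiacchio \& Trombetti \cite{bct1,bct2}. They adapt Chiti's symmetrization argument to Neumann eigenfunctions and obtain reverse H\"older inequalities whose constants involve the eigenvalue and a relative isoperimetric constant of the domain. Kr\"oger \cite{kroger} and Bakry \& Qian \cite{bq} compare gradients and extreme values of eigenfunctions with those of one-dimensional Bessel models. Theorem~\ref{thm:main} also resembles Berwald's inequality \cite{berwald} for concave functions, in which cones are extremal. Jerison \cite{jerison} proposes a series of conjectures on level sets of the first Neumann eigenfunction and of related minimizers in convex bodies of high dimension.

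Our strategy is modeled on those of Gromov \cite{gromov} and Buser \cite{buser}: take an extremal set, bound the growth of its neighborhoods, and build test functions from the distance to it. We replace the isoperimetric problem by a free boundary problem of the type studied by Alt \& Caffarelli \cite{ac}; see Lamboley \& Sicbaldi \cite{ls} for the closely related Faber--Krahn minimizers. No regularity theory for the free boundary is needed. We regularize as in Berestycki, Caffarelli \& Nirenberg \cite{bcn}. Lemma~\ref{lem:grad} adapts the gradient comparison method of \cite{modica,kroger,bq}, and Lemma~\ref{lem:growth} uses the contact set argument of Cabr\'e \cite{cabre} and Brendle \cite{brendle}.

\section{Proofs}

\subsection{A functional inequality.}
Throughout this section we fix $k\geq1$ and dilate $\Omega$ so that $\lambda_k=1$. Put
$$ \theta=(a/b_k)^n,\qquad \Theta_0(s)=s\big(M(b_ks^{1/n})-1\big),\qquad \J(g)=\int\big(2g+g^2-|\nabla g|^2\big). $$
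The function $\Theta_0$ is nonnegative, increasing and $C^1$ on $[0,\theta)$. Both theorems follow from the next statement, which is proved in \S\S2.4--2.7. The examples giving equality are checked in \S4.1.

\begin{proposition}
If $g\in H^1(\Omega)$, $g\geq0$ and $\mu(g>0)\leq s<\theta$, then $\J(g)\leq\Theta_0(s)$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Let $f^*$ be the decreasing rearrangement of $f$ on $(0,1)$. Put $z(s)=\varphi(b_ks^{1/n})$ for $s<\theta$ and $z(s)=0$ for $\theta\leq s\leq1$. Then $\|z\|_p=\theta^{1/p}\|\phi\|_p$, so we have to show that $\|f\|_q/\|f\|_p\leq\|z\|_q/\|z\|_p$. It suffices to treat finite $q$.

Let $0<s<\theta$, $t>f^*(s)$ and $g=(f-t)_+/t$. Testing the eigenvalue equation with $\operatorname{sgn}(u)g$ gives $\int|\nabla g|^2=\int(1+g)g$, that is, $\J(g)=\int g$. Since $\mu(g>0)\leq s$, the Proposition yields
$$ \int_0^sf^*\leq ts+t\int g\leq ts\,M(b_ks^{1/n}). $$
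We let $t\downarrow f^*(s)$ and use the definition of $M$ as an average to get
\begin{equation}\label{eq:key}
\int_0^sf^*\leq\frac{f^*(s)}{z(s)}\int_0^sz,\qquad 0<s<\theta.
\end{equation}

For $r\geq1$ put $\rho_r(s)=\int_0^s(f^*)^r\big/\int_0^sz^r$. Inequality \eqref{eq:key} says that $\rho_1'\geq0$ on $(0,\theta)$. Thus $\rho_1(\sigma)\leq f^*(s)/z(s)$ for all $\sigma\leq s<\theta$. We now use the majorization principle of Hardy, Littlewood and P\'olya. It states that if $F_1,F_2\geq0$ are nonincreasing on $(0,s)$ and $\int_0^\sigma F_1\leq\int_0^\sigma F_2$ for all $\sigma\leq s$, then $\int_0^s\Phi(F_1)\leq\int_0^s\Phi(F_2)$ for every nondecreasing convex $\Phi$. If equality holds at $\sigma=s$, then every continuous convex $\Phi$ is allowed. It gives
$$ \int_0^s(f^*)^r\leq\Big(\frac{f^*(s)}{z(s)}\Big)^r\int_0^sz^r. $$
Hence $\rho_r$ is nondecreasing on $(0,\theta)$, and trivially also on $[\theta,1]$. Therefore
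$$ \int_0^s\frac{(f^*)^r}{\|f\|_r^r}\leq\int_0^s\frac{z^r}{\|z\|_r^r}\qquad(0<s\leq1), $$
with equality at $s=1$. We take $r=q$ and apply the principle with $\Phi(t)=-t^{p/q}$. This gives $\|f\|_p/\|f\|_q\geq\|z\|_p/\|z\|_q$, as required. The choice $r=1$ gives Remark (2).
\end{proof}

\subsection{Proof of Theorem \ref{thm:exit}.}
\begin{proof}
Let $e^{-tA}$ be the semigroup on $L^2(E,\mu)$ of the process killed on leaving $E$. The quadratic form of $A$ is $\int|\nabla g|^2$ on the functions in $H^1(\Omega)$ that vanish quasi-everywhere outside $E$; see \cite[\S4.4]{fot}. For these functions the Proposition gives $\J(g)\leq\J(|g|)\leq\Theta_0(\mu(E))$. The lowest eigenvalue of $A$ exceeds $1$, since otherwise $\J$ would be unbounded on the multiples of a nonnegative ground state. Hence
$$ \int_E\big(\mathbb E_x\,e^{\tau_E}-1\big)=\int_0^\infty e^t\langle1,e^{-tA}1\rangle\,dt=\langle1,(A-1)^{-1}1\rangle=\J\big((A-1)^{-1}1\big)\leq\Theta_0(\mu(E)). $$
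This is the claim.
\end{proof}

\subsection{An extremal function.}
We begin the proof of the Proposition with two reductions. First, we may assume that $\partial\Omega$ is smooth. Indeed, $\Omega$ can be exhausted by smooth convex domains, their Neumann eigenvalues converge to those of $\Omega$ \cite[\S2.3]{henrot}, and the inequality passes to the limit after rescaling.

Second, let $s_*$ be the infimum of $\mu(v\neq0)$ over all nonzero $v\in H^1(\Omega)$ with $\int|\nabla v|^2\leq\int v^2$. By Rellich's theorem and Fatou's lemma it is attained by some $v_*\geq0$, so $s_*>0$. By the same compactness, for every $s_1<s_*$ there is $c>0$ such that
\begin{equation}\label{eq:coercive}
\int|\nabla v|^2\geq(1+c)\int v^2\qquad\text{whenever }\mu(v\neq0)\leq s_1.
\end{equation}
It suffices to prove the Proposition for $s<\min(s_*,\theta)$, because this forces $s_*\geq\theta$. To see this, suppose that $s_*<\theta$. A nonconstant indicator function does not belong to $H^1(\Omega)$, so $\mu(v_*>t)<s_*$ for all $t>0$. Thus $\J(L(v_*-t)_+)\leq\Theta_0(s_*)$ for all $L,t>0$. Letting $t\to0$ gives $2L\int v_*\leq\Theta_0(s_*)$ for all $L$, which is absurd.

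From now on, suppose that the Proposition fails for some $s_0<\min(s_*,\theta)$. Fix $s_1$ strictly between these two numbers. Let $\Theta(s)=\Theta_0(s)+\delta/(s_1-s)$ for $s<s_1$ and $\Theta(s)=\infty$ otherwise. For small $\delta>0$ the functional
$$ \F(g)=\J(g)-\Theta\big(\mu(g>0)\big),\qquad g\geq0, $$
has a positive supremum. Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $0<\eps<1$ put $\chi_\eps(t)=\chi(t/\eps)$ and
$$ \F_\eps(g)=\J(g)-\Theta\Big(\int\chi_\eps(g)\Big)\geq\F(g). $$

If $g\geq0$ and $\F_\eps(g)\geq0$, then \eqref{eq:coercive} applies to $(g-\eps)_+$, and so $\|g\|_2\leq1+(1+c)^{-1/2}\|\nabla g\|_2$. Together with $\J(g)\geq0$, this bounds $g$ in $H^1$ uniformly in $\eps$. It follows that $\int\chi_\eps(g)$ stays away from $s_1$. Hence $\F_\eps$ has a maximizer $g_\eps\geq0$. It is also a maximizer among all $g\geq-1$, since for such functions $\F_\eps(g_+)\geq\F_\eps(g)$. We may therefore make arbitrary bounded variations, and we obtain
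\begin{equation}\label{eq:el}
\Delta g_\eps+h(g_\eps)=0\ \text{ in }\Omega,\qquad\partial_\nu g_\eps=0\ \text{ on }\partial\Omega,\qquad h(t)=1+t-\tfrac12Q_\eps^2\chi_\eps'(t).
\end{equation}
Here $\nu$ is the outer normal and $Q_\eps^2=\Theta'(\int\chi_\eps(g_\eps))$. By elliptic regularity, $g_\eps\in C^\infty(\overline\Omega)$.

Along a sequence $\eps\to0$ we have $g_\eps\to g$ weakly in $H^1$, in $L^2$ and almost everywhere, and $\int\chi_\eps(g_\eps)\to\bar s<s_1$. Fatou's lemma gives $\mu(g>0)\leq\bar s$, and so
$$ \sup\F\leq\limsup\F_\eps(g_\eps)\leq\J(g)-\Theta(\bar s)\leq\F(g). $$
Thus $g$ maximizes $\F$. Writing $S=\{g>0\}$ and using $\Theta'>0$, we also get
\begin{equation}\label{eq:limit}
\mu(S)=\bar s>0,\qquad\J(g)>\Theta_0(\bar s),\qquad Q_\eps\to Q:=\sqrt{\Theta'(\bar s)}>0.
\end{equation}

\subsection{A gradient estimate.}
Formally, $|\nabla g|=Q$ on the free boundary. We compare $g$ with the radial solution that has this boundary slope. Let $R\in(0,a)$ be the unique solution of $-\varphi'(R)/\varphi(R)=Q$, and define the smooth function $G$ on $[0,R^2/2]$ by $G(r^2/2)=\varphi(r)/\varphi(R)$. By \eqref{eq:bessel} we have $G'(r^2/2)=-\varphi_{n+2}(r)/(n\varphi(R))$, and $\varphi_{n+2}$ is positive and decreasing on $[0,a]$. Hence
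\begin{equation}\label{eq:G}
G'<0,\qquad G''\geq0,\qquad G'(R^2/2)=-Q/R,\qquad 2tG''(t)+nG'(t)+G(t)=0.
\end{equation}

\begin{lemma}\label{lem:grad}
The function $g$ is Lipschitz, so $S$ may be regarded as a relatively open subset of $\overline\Omega$. It is smooth on $S$, where $\Delta g+1+g=0$, and $\partial_\nu g=0$ on $S\cap\partial\Omega$. Moreover, $1+g=G(w)$ for a function $w:\overline\Omega\to[0,R^2/2]$ that satisfies
$$ |\nabla w|^2\leq2w\quad\text{and}\quad\Delta w\leq n\qquad\text{on }S. $$
\end{lemma}

\begin{proof}
\emph{Comparison functions.} Fix a real number $m>n$. For $H\geq1$ let $\kappa_m(H)$ be the absolute value of the slope of $H\varphi_m$ at the first radius where $H\varphi_m=1$. It equals $-\varphi_m'/\varphi_m$ at that radius, so it increases from $0$ to $\infty$ with $H$. Fix $H_0$ with $\kappa_m(H_0)>Q$. For $H\geq H_0$ let $y$ solve
$$ y''+Ty'+h(y)=0,\qquad T=\frac{m-1}r,\qquad y(0)=H-1,\quad y'(0)=0. $$
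While $y$ decreases, we regard $T$ and $\Xi=\Xi_H=(y')^2$ as functions of the level $t=y$. With primes now denoting derivatives in $t$,
\begin{equation}\label{eq:ode}
\Xi'=-2h+2T\sqrt\Xi,\qquad T'\sqrt\Xi=\frac{T^2}{m-1}.
\end{equation}
Above the level $\eps$ we have $y=H\varphi_m-1$, and so
\begin{equation}\label{eq:Xi}
\sqrt{\Xi_H(t)}=(1+t)\,\kappa_m\Big(\frac H{1+t}\Big),\qquad\eps\leq t\leq H-1.
\end{equation}
Let $\eps$ be small. Then $y$ reaches the level $\eps$ at a radius at least $c$, and $\Xi(\eps)\geq Q_\eps^2+c$. Here and in the next display the positive constants are independent of $\eps$ and of $H\geq H_0$. For $0\leq t\leq\eps$, as long as $\Xi$ stays positive, \eqref{eq:ode} gives first $\Xi(t)\leq\Xi(\eps)+4\eps$ and then
$$ \Xi(t)\geq\Xi(\eps)-Q_\eps^2-C\eps\sqrt{\Xi(\eps)+4\eps}\geq c'\,\Xi(\eps). $$
Thus $y$ reaches $0$ with nonzero slope. The function $\Xi_H(t)$ is jointly continuous for $H\geq H_0$ and $0\leq t\leq H-1$, and it is smooth and positive for $t<H-1$. As $H\to\infty$, it tends to infinity uniformly for bounded $t$. Near the top level, $\Xi_H(t)=(2H/m+o(1))(H-1-t)$.

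\emph{Sliding.} Consider the set of $H\geq H_0$ for which
\begin{equation}\label{eq:slide}
g_\eps<H-1\quad\text{and}\quad P:=|\nabla g_\eps|^2-\Xi_H(g_\eps)<0\qquad\text{on }\overline\Omega.
\end{equation}
This set is open in $[H_0,\infty)$ and contains all large $H$. We show that it is closed. At a limit point $H$, both inequalities hold in the weak sense.

Suppose that $g_\eps(x_0)=H-1$. Then $\nabla g_\eps(x_0)=0$. Put $Y=-\nabla^2g_\eps(x_0)$. Expanding $P\leq0$ at $x_0$ gives $|Ye|^2\leq(H/m)\,Ye\cdot e$ for all $e$ in an open half-space, and hence for all $e$. Therefore $\operatorname{tr}Y\leq nH/m<H$. But $\operatorname{tr}Y=h(H-1)=H$ by \eqref{eq:el}, a contradiction.

Suppose next that $P(x_0)=0$, so that $\nabla g_\eps(x_0)\neq0$. If $x_0\in\partial\Omega$, then $\partial_\nu P(x_0)\geq0$ by maximality. On the other hand, $\partial_\nu P=-2\,\mathrm{II}(\nabla g_\eps,\nabla g_\eps)\leq0$ by the Neumann condition and convexity, where $\mathrm{II}$ is the second fundamental form. So $\nabla P(x_0)=0$ wherever $x_0$ lies, and the half-space argument gives $\Delta P(x_0)\leq0$. The equation $\nabla P=0$ says that $\nabla g_\eps$ is an eigenvector of $\nabla^2g_\eps$ with eigenvalue $\Xi'/2$. The other $n-1$ eigenvalues add up to $-h-\Xi'/2=-T\sqrt\Xi$. Bochner's formula and \eqref{eq:ode} now give, at $x_0$,
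\begin{align*}
\Delta P&=2|\nabla^2g_\eps|^2-2h'\Xi-\Xi''\Xi+h\Xi'\\
&\geq\frac{2T^2\Xi}{n-1}+\Xi'\Big(\frac{\Xi'}2+h\Big)-\Xi\,(\Xi'+2h)'\\
&=\frac{2T^2\Xi}{n-1}-2T'\Xi^{3/2}=2T^2\Xi\Big(\frac1{n-1}-\frac1{m-1}\Big)>0.
\end{align*}
This is again a contradiction. Hence \eqref{eq:slide} holds for $H=H_0$.

\emph{The limit.} It follows that the $g_\eps$ are uniformly Lipschitz, so they converge uniformly. On compact subsets of $S$ they eventually solve the linear equation $\Delta g_\eps+1+g_\eps=0$. There they converge smoothly, up to $\partial\Omega$. By \eqref{eq:Xi}, we have $1+g\leq H_0$ and $|\nabla g|\leq(1+g)\kappa_m(H_0/(1+g))$ on $S$.

Every $H_0>1/\varphi(R)$ is admissible when $m$ is close to $n$. We let $m\downarrow n$ and then $H_0\downarrow1/\varphi(R)$. This shows that $1+g=\varphi(r)/\varphi(R)$ for some $r=r(x)\in[0,R]$, and that $|\nabla g|\leq|\varphi'(r)|/\varphi(R)$ on $S$. The function $w=r^2/2=G^{-1}(1+g)$ is smooth on $S$, and the last bound reads $|\nabla w|^2\leq2w$. Finally, we subtract the differential equation in \eqref{eq:G} from $G'\Delta w+G''|\nabla w|^2+G=0$ and obtain
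$$ G'(w)(\Delta w-n)=G''(w)\big(2w-|\nabla w|^2\big)\geq0. $$
Since $G'<0$, we conclude that $\Delta w\leq n$.
\end{proof}

We draw two consequences. Testing the equation for $g$ with $(g-t)_+$ and letting $t\to0$ gives
\begin{equation}\label{eq:energy}
\int|\nabla g|^2=\int(1+g)g,\qquad\J(g)=\int g.
\end{equation}
Next, let $\eta_t=\min(1,(g-t)_+/t)$. Integration by parts gives
$$ \int(1+g)\eta_t=\frac1t\int_{\{t<g<2t\}}|\nabla g|^2,\qquad n\bar s\geq\int\eta_t\Delta w=\frac1t\int_{\{t<g<2t\}}\frac{|\nabla g|^2}{|G'(w)|}. $$
On these layers $|G'(w)|\to Q/R$ uniformly as $t\to0$. Hence $\int_S(1+g)\leq n\bar sQ/R=\bar sM(R)$. Put $R_0=b_k\bar s^{1/n}<a$. Together with \eqref{eq:limit} and \eqref{eq:energy}, this shows that
\begin{equation}\label{eq:radii}
\bar sM(R_0)<\int_S(1+g)\leq\bar sM(R),\qquad\text{and so}\qquad R_0<R.
\end{equation}

\subsection{Growth of neighborhoods.}
The next lemma takes the place of the lower bound $|\nabla g|\geq Q$ on the free boundary.

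\begin{lemma}\label{lem:contact}
Let $t>0$, $x\in\Omega$ and $\dist(x,S)<tR$. Then every minimum point of $w+|\cdot-x|^2/(2t)$ on $\overline S$ lies in $S\cap\Omega$.
\end{lemma}

\begin{proof}
Let $y$ be a minimum point. If $y\in S\cap\partial\Omega$, the outer normal derivative of the function at $y$ is $(y-x)\cdot\nu/t>0$, which is impossible. Suppose therefore that $y\in\overline S\setminus S$. Put $d=|\cdot-x|$ and $\rho=d(y)$. Since $w(y)=R^2/2=\max w$, we have $\rho=\dist(x,S)<tR$, and on $S$
$$ 0<R^2/2-w\leq(d^2-\rho^2)/(2t). $$
Thus $S$ does not meet $\{d\leq\rho\}$. By \eqref{eq:G}, for every $\beta>Q\rho/(tR)$,
\begin{equation}\label{eq:flat}
g\leq\beta(d-\rho)_+\qquad\text{wherever $d-\rho$ is below a small positive constant.}
\end{equation}
We show that removing a small piece of $S$ increases $\F$.

If $\rho>0$, choose $Q\rho/(tR)<\beta<\gamma<Q$ and then $\alpha>0$ with $\gamma\alpha>\beta(1+\alpha)$. If $\rho=0$, take $\beta=Q/(8n)$, $\gamma=Q/2$ and $\alpha=1/n$. For small $\eps>0$ put
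$$ \sigma=\rho+\eps,\qquad K=\frac{n-1}\sigma+\frac2\gamma,\qquad\psi=\gamma\Big((d-\sigma)_+-\frac K2(d-\sigma)_+^2\Big)\quad\text{on }\{d\leq\sigma+\alpha\eps\}. $$
As $\eps\to0$, the number $K\alpha\eps$ tends to $0$ in the first case and to $1-1/n$ in the second. Hence, for small $\eps$, the radial derivative of $\psi$ lies in $(0,\gamma]$ on the shell $\sigma<d<\sigma+\alpha\eps$, and $\Delta\psi\leq-2$ there. On the outer sphere $\psi\geq\beta(1+\alpha)\eps\geq g$ in both cases.

Let $\eta=(g-\psi)_+$ on $\{d\leq\sigma+\alpha\eps\}$ and $\eta=0$ elsewhere. The Lipschitz function $\tilde g=g-\eta$ is nonnegative, and it is positive exactly on $S\cap\{d>\sigma\}$. The removed set $Z=S\cap\{d\leq\sigma\}$ has positive measure because $y\in\overline S$, and $\mu(Z)\to0$ as $\eps\to0$.

Define a Lipschitz vector field by $X=\nabla\psi$ on the shell and $X=\gamma(\cdot-x)/\sigma$ on $\{d\leq\sigma\}$. Almost everywhere on $\{\eta>0\}$, the inequality $|\nabla g-X|^2\geq0$ gives
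$$ |\nabla g|^2-|\nabla\tilde g|^2\geq2X\cdot\nabla\eta-\gamma^2\mathbf 1_Z. $$
By convexity $X\cdot\nu\geq0$ on $\partial\Omega$. Integrating by parts, we obtain
$$ \J(\tilde g)-\J(g)\geq-2\int\eta\,(1+g+\dv X)-\gamma^2\mu(Z). $$
On the shell, $1+g+\dv X\leq0$ for small $\eps$ by \eqref{eq:flat}. On $Z$ we have $\eta\leq\beta\eps$ and $1+g+\dv X\leq2+n\gamma/\sigma$. Therefore
$$ \J(\tilde g)-\J(g)\geq-\big(\gamma^2+2n\beta\gamma\eps/\sigma+4\beta\eps\big)\mu(Z). $$
The factor in parentheses tends to $\gamma^2$ if $\rho>0$ and to $3Q^2/8$ if $\rho=0$. Both limits are less than $Q^2$. By \eqref{eq:limit}, the penalty decreases by $(Q^2+o(1))\mu(Z)$. So $\F(\tilde g)>\F(g)$ for small $\eps$, a contradiction.
\end{proof}

Put $V(0)=\mu(S)$ and $V(\rho)=\mu\{x\in\Omega:\dist(x,S)<\rho\}$ for $\rho>0$.

\begin{lemma}\label{lem:growth}
The function $V(\rho)/(R+\rho)^n$ is nonincreasing on $[0,\infty)$.
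\end{lemma}

\begin{proof}
Let $0\leq t_1<t_2$ and $F_t(y)=y+t\nabla w(y)$. Let $\mathcal C$ be the Borel set of all $y\in S\cap\Omega$ such that $x=F_{t_2}(y)$ lies in $\Omega$ and $y$ minimizes $w+|\cdot-x|^2/(2t_2)$ on $\overline S$. By Lemma~\ref{lem:contact}, the image $F_{t_2}(\mathcal C)$ contains every $x\in\Omega$ with $\dist(x,S)<t_2R$.

Adding the minimality inequalities for $y,y'\in\mathcal C$ gives $(F_{t_2}(y)-F_{t_2}(y'))\cdot(y-y')\geq0$. It follows that $F_{t_1}=(1-t_1/t_2)\,\mathrm{id}+(t_1/t_2)F_{t_2}$ is injective on $\mathcal C$. Its values lie in $\Omega$ by convexity. Since $|\nabla w|<R$ on $S$, we get $\mu(F_{t_1}(\mathcal C))\leq V(t_1R)$.

On $\mathcal C$ we have $I+t_2\nabla^2w\geq0$. So $\ell(t)=\det(I+t\nabla^2w)^{1/n}$ is concave on $[0,t_2]$, with $\ell(0)=1$ and $\ell'(0)=\Delta w/n\leq1$. If we extend it by $1+t$ on $[-1,0]$, it remains concave and vanishes at $-1$. Hence $\ell(t)/(1+t)$ is nonincreasing. The area formula now yields
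$$ \frac{V(t_2R)}{(1+t_2)^n}\leq\int_{\mathcal C}\frac{\ell(t_2)^n}{(1+t_2)^n}\leq\int_{\mathcal C}\frac{\ell(t_1)^n}{(1+t_1)^n}\leq\frac{V(t_1R)}{(1+t_1)^n}, $$
which is the claim.
\end{proof}

\subsection{Proof of the Proposition.}
\begin{proof}
We show that $\lambda_k<1$, contrary to our normalization. By Lemma~\ref{lem:growth}, for $0\leq\rho<\rho'$,
$$ 0\leq V(\rho')^{1/n}-V(\rho)^{1/n}\leq\frac{V(\rho)^{1/n}}{R+\rho}(\rho'-\rho)\leq\frac{\bar s^{1/n}}R(\rho'-\rho). $$
Hence the function
$$ \varrho(x)=b_k\,V(\dist(x,S))^{1/n} $$
is Lipschitz with constant $R_0/R<1$, and it equals $R_0$ on $S$. Let $\mu_0$ be the uniform probability measure on the ball $B=\{|x|<b_k\}$. Since $V$ is continuous, $\varrho$ has the same distribution on $(\Omega\setminus S,\mu)$ as $|x|$ has on $(\{|x|>R_0\},\mu_0)$.

Given a smooth radial function $\psi=\psi(|x|)$ on $\overline B$, define $\widehat\psi=\psi(\varrho)+\psi(R_0)g$ on $\Omega$. The properties of $\varrho$ give
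$$ \int_{\Omega\setminus S}\big(|\nabla\widehat\psi|^2-\widehat\psi^2\big)\leq\int_{\{|x|>R_0\}}\big(|\nabla\psi|^2-\psi^2\big)\,d\mu_0. $$
On $S$ we have $\widehat\psi=\psi(R_0)(1+g)$, so by \eqref{eq:energy}
$$ \int_S\big(|\nabla\widehat\psi|^2-\widehat\psi^2\big)=-\psi(R_0)^2\int_S(1+g). $$
Since $R_0<a$, the first Dirichlet eigenvalue of $\{|x|<R_0\}$ exceeds $1$. Among functions with boundary value $\psi(R_0)$, the corresponding integral over this ball is therefore smallest for $\psi(R_0)\varphi(|x|)/\varphi(R_0)$. This means that
$$ \int_{\{|x|<R_0\}}\big(|\nabla\psi|^2-\psi^2\big)\,d\mu_0\geq-\psi(R_0)^2\,\bar sM(R_0). $$
Combining these three relations with \eqref{eq:radii}, we find $c>0$ such that
\begin{equation}\label{eq:transplant}
\int\big(|\nabla\widehat\psi|^2-\widehat\psi^2\big)\leq\int_B\big(|\nabla\psi|^2-\psi^2\big)\,d\mu_0-c\,\psi(R_0)^2.
\end{equation}

Let $\psi\neq0$ lie in the span of the functions $\varphi(b_i|x|/b_k)$, $0\leq i\leq k$. These are Neumann eigenfunctions of $B$ with eigenvalues $(b_i/b_k)^2\leq1$. So the integral over $B$ in \eqref{eq:transplant} is negative unless $\psi$ is a multiple of $\varphi(|x|)$. In that case it vanishes and $\psi(R_0)\neq0$. The left side of \eqref{eq:transplant} is thus always negative. In particular, the linear map $\psi\mapsto\widehat\psi$ is injective on this $(k+1)$-dimensional space. The min-max principle gives $\lambda_k<1$.
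\end{proof}

\section{The high-dimensional case: diffusion distance}

We now take $k=1$ and look for estimates that are uniform in $n$. The exponent $2$ turns out to be critical.

\begin{theorem}\label{thm:free}
Let $u$ be a first nontrivial Neumann eigenfunction of a bounded convex domain in $\R^n$. For $1<q<2$,
$$ \|u_+\|_q^q\leq\Big(\frac{e^2}2\Big)^{q-1}\frac{\Gamma(q+1)}{(2-q)^{q+1}}\,\|u_+\|_1^q. $$
This is the best constant that is independent of $n$. For $q\geq2$ there is no such constant.
\end{theorem}

Suppose that $\partial\Omega$ is smooth. Let $\tau$ be the time at which reflected Brownian motion first hits $\N=\{x\in\overline\Omega:u(x)=0\}$. The diffusion distance of \cite{crs} is
$$ d_\N(x)=\inf\{t\geq0:\mathbb P_x(\tau\leq t)\geq1/2\}. $$

\begin{theorem}\label{thm:diff}
Let $\Omega\subset\R^n$ be a bounded convex domain with smooth boundary, and let $u$ be a first nontrivial Neumann eigenfunction with $\|u\|_1=1$. For every $K\geq1$ there is a set $\Omega_K$ with $\int_{\Omega_K}|u|\geq1-16/K$ on which
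$$ K^{-1}\leq\lambda_1d_\N\leq K\quad\text{and}\quad K^{-1}\leq|u|\leq K^2,\qquad\text{and hence}\qquad K^{-3}|u|\leq\lambda_1d_\N\leq K^2|u|. $$
\end{theorem}

Thus the order of magnitude that \cite{crs} obtain at the hot spots is attained on most of the mass of $u$, in every dimension. For $K=64$, the set $\Omega_K$ meets each of $\{u>0\}$ and $\{u<0\}$ in volume at least $2^{-14}|\Omega|$. The normalization in $L^1$ is essential, since $\|u\|_2/\|u\|_1$ is unbounded by Theorem~\ref{thm:free}.

\subsection{Proof of Theorem \ref{thm:free}.}
\begin{proof}
For small $\eps$, the product $\Omega\times(0,\eps)^{N-n}$ has the same eigenvalue $\lambda_1$ as $\Omega$. So the Proposition holds on $\Omega$ with $n$ replaced by any integer $N\geq n$. Put $b=j_{N/2,1}$ and $s=e^{-2\sigma}$, and let
$$ \zeta_N(\sigma)=\varphi_N(be^{-2\sigma/N})/|\varphi_N(b)|,\qquad\sigma\geq0. $$
This function is increasing, and the condition $s<\theta$ in dimension $N$ is equivalent to $\zeta_N(\sigma)>0$. By \eqref{eq:bessel},
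$$ \zeta_N''-2\Big(1-\frac2N\Big)\zeta_N'+\Big(\frac{2b}N\Big)^2e^{-4\sigma/N}\zeta_N=0,\qquad\zeta_N(0)=-1,\quad\zeta_N'(0)=0. $$
Since $j_{\nu,1}/\nu\to1$, we have $2b/N\to1$. Hence $\zeta_N(\sigma)\to(\sigma-1)e^\sigma$ in $C^1$ on bounded intervals. In particular $\theta\to e^{-2}$. For $\sigma>1$, the value of $M(bs^{1/N})$ in dimension $N$ is
$$ \frac{N^2}{2b^2}\,e^{4\sigma/N}\,\frac{\zeta_N'(\sigma)}{\zeta_N(\sigma)}\longrightarrow\frac{2\sigma}{\sigma-1}. $$
We conclude that, for $g\geq0$ and $\sigma>1$,
\begin{equation}\label{eq:free}
\int\Big(2g+g^2-\frac{|\nabla g|^2}{\lambda_1}\Big)\leq\frac{\sigma+1}{\sigma-1}\,e^{-2\sigma}\qquad\text{whenever }\mu(g>0)\leq e^{-2\sigma}.
\end{equation}

Define the nonincreasing function $z_\infty$ on $(0,1]$ by $z_\infty(e^{-2\sigma})=(\sigma-1)_+e^\sigma$. For $\sigma>1$,
$$ \int_0^sz_\infty=2\sigma e^{-\sigma}=\frac{2\sigma}{\sigma-1}\,s\,z_\infty(s). $$
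As in \S2.2, inequality \eqref{eq:free} therefore gives \eqref{eq:key} for $f=u_+$, with $z_\infty$ and $e^{-2}$ in place of $z$ and $\theta$. So $\rho_1$ is nondecreasing, and the majorization principle yields $\|f\|_q/\|f\|_1\leq\|z_\infty\|_q/\|z_\infty\|_1$. The stated bound follows from
$$ \int_0^1z_\infty^q=\frac{2e^{q-2}\,\Gamma(q+1)}{(2-q)^{q+1}}\qquad(1\leq q<2). $$

For $q\geq2$ this integral diverges. On a narrow sector in $\R^N$, the rearrangement of $u_+$ is, for a suitable choice of $u$, the function $z_N(e^{-2\sigma})=\zeta_N(\sigma)_+$; see \S4.1. Since $u$ has mean zero and $\zeta_N\geq-1$, dominated convergence gives
$$ \|z_N\|_1=\int_0^\infty\zeta_N(\sigma)_-\,2e^{-2\sigma}\,d\sigma\longrightarrow\frac2e=\|z_\infty\|_1. $$
By Fatou's lemma, $\liminf\|z_N\|_q\geq\|z_\infty\|_q$. This proves the remaining assertions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diff}.}
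\begin{proof}
Let $\omega$ be the probability measure $|u|\,d\mu$. Optional stopping shows that the semigroup of the process killed on $\N$ maps $|u|$ to $e^{-\lambda_1t}|u|$. This semigroup is symmetric, so
$$ \int\mathbb P_x(\tau>t)\,d\omega(x)=e^{-\lambda_1t}. $$
By the definition of $d_\N$ and Markov's inequality,
$$ \omega(\lambda_1d_\N<1/K)\leq2(1-e^{-1/K})\leq2/K,\qquad\omega(\lambda_1d_\N>K)\leq2e^{-K}\leq2/K. $$
Clearly $\omega(|u|<1/K)\leq1/K$. Finally, $\|u_\pm\|_1=1/2$, so Theorem~\ref{thm:free} with $q=3/2$, applied to $u$ and to $-u$, gives $\int|u|^{3/2}\leq3e\sqrt{\pi/2}<11$. Hence $\omega(|u|>K^2)\leq11/K$. We let $\Omega_K$ be the complement of these four sets.
\end{proof}

\section{Variations, remarks and comments}

\subsection{Sharpness of the inequalities.}
Let $\Omega$ be the sector of radius $b_k$ over a spherical cap $\Sigma$, with vertex at the origin. Its radial Neumann eigenfunctions are $\varphi(b_i|x|/b_k)$, $i\geq0$. A function with mean zero on every spherical cross-section has Rayleigh quotient at least $\lambda_1(\Sigma)/b_k^2$, where $\lambda_1(\Sigma)$ is the first nonzero Neumann eigenvalue of the cap. This exceeds $1$ if $\Sigma$ is small enough, depending on $n$ and $k$. In that case $\lambda_k=1$ is simple, with eigenfunction $\varphi(|x|)$.

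For the nodal domain $\Omega\cap\{|x|<a\}$ we get $f^*=z$, so equality holds in Theorem~\ref{thm:main}. For $E=\overline\Omega\cap\{|x|<R\}$ we have $\mathbb E_x\,e^{\tau_E}=\varphi(|x|)/\varphi(R)$, so equality holds in Theorem~\ref{thm:exit}.

\subsection{Failure of the isoperimetric comparison.}
Let $k=1$. To prove Theorem~\ref{thm:exit} by symmetrization onto the sector, one would need every set of measure $s<\theta$ to have relative perimeter at least
$$ \frac{n\sqrt{\lambda_1}}{b_1}\,s^{1-1/n}\,|\Omega|. $$
For the unit cube we have $\lambda_1=\pi^2$, so this quantity tends to $2\pi s$ as $n\to\infty$. The subset $\{x_1^2+x_2^2<4s/\pi\}$ has volume $s$ and relative perimeter $\sqrt{\pi s}$. At $s=1/10<e^{-2}$ this is smaller than $2\pi s$. The isoperimetric comparison is therefore false for large $n$, at a volume for which the comparison of exit times holds.

\subsection{Log-concave densities.}
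Data are rarely uniformly distributed. Suppose that $\mu$ is a probability measure with density $e^{-U}$ on a bounded convex domain $\Omega$, where $U$ is convex and Lipschitz. Then the inequality in Theorem~\ref{thm:free} holds for the first nontrivial Neumann eigenfunctions of $-\Delta+\nabla U\cdot\nabla$.

It suffices to verify \eqref{eq:free}. For a large integer $m$, put $W=1-U/m>0$ and consider the convex domain
$$ \Omega'=\{(x,y)\in\Omega\times\R^m:|y|<\eps W(x)\}. $$
In the coordinates $x$ and $\xi=y/(\eps W(x))$, its uniform measure is the product of $\mu_m\propto W^m\,dx$ and the uniform measure on the unit ball. The squared gradient of a function $F$ becomes
$$ \big|\nabla_xF-(\xi\cdot\nabla_\xi F)\nabla\log W\big|^2+(\eps W)^{-2}|\nabla_\xi F|^2. $$
For any $\delta>0$, this is at least $(1-\delta)|\nabla_xF|^2+\delta^{-1}|\nabla_\xi F|^2$ once $\eps$ is small. The spectral gap of a product is the smaller of the two gaps, so $\liminf_{\eps\to0}\lambda_1(\Omega')\geq\lambda_1(\mu_m)$. Moreover, $d\mu_m/d\mu\to1$ uniformly as $m\to\infty$. We apply \eqref{eq:free} on $\Omega'$ to functions of $x$ alone, and let $\eps\to0$ and then $m\to\infty$.

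\subsection{What remains open.}
Our proof of Theorem~\ref{thm:main} does not cover the range $0<p<q<1$, and we have not classified the cases of equality. Theorem~\ref{thm:diff} compares $|u|$ and $d_\N$ up to constants and does not estimate their correlation. Its exceptional set is small for the measure $|u|\,d\mu$, and we do not know whether it can also be made small in volume. This would require a dimension-free form of unique continuation.

\begin{quote}
\textbf{Problem.} Does $\mu(|u|<\eps\|u\|_1)$ tend to $0$ with $\eps$, uniformly over the first nontrivial Neumann eigenfunctions of all bounded convex domains in all dimensions?
\end{quote}

\end{document}
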